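\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Short Regret Proof for $\epsilon$-Binary-Search-First}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A base station serving fast-moving users must learn the signal strength at which to begin a handover. Li, Datta, Ding, Shroff, and Liu model this task as a bandit with ordered arms and state a logarithmic regret bound for their policy, $\epsilon$-Binary-Search-First. We give a short proof of this bound with the same policy, tuning, and constants. One event controls both the search and the final choice of arm, and one union bound estimates its probability. The statement needs a correction: its gap condition is printed with the inequality reversed. We prove the theorem in the direction that the original argument requires, and show with three arms that the printed direction is false.
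\end{abstract}

\section{Introduction}

A passenger on a high-speed train leaves a cell quickly, so the timing of a handover matters. A late start risks losing the connection, and an early start causes needless handovers. \citet{li2020} propose to learn the lowest signal strength at which handovers are reliable enough. Their policy, $\epsilon$-Binary-Search-First, bisects $J$ candidate strengths and then commits to one for the rest of the $T$ users. Their main result (Theorem~5.1 there) is an explicit regret bound, logarithmic in $T$.

We prove this bound from one observation. There is an interval, starting at the reliability threshold, that contains the mean of the optimal arm and no other mean. Consider the arms that an error-free search would visit. If each of their estimates lies below, inside, or above the interval just as the true mean does, then the policy both searches correctly and commits correctly. The only outside result needed is Hoeffding's inequality.

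\section{The Regret Analysis Today}
\label{sec:back}

The only earlier proof of this bound that we know is in the appendix of \citet{li2020}. It has four stages: 1) a lemma that the search reaches the optimal arm when its tests are correct; 2) a case analysis and union bound for a wrong final choice, assuming that this arm was reached; 3) a minimization over $\epsilon$; and 4) a second concentration argument and union bound for missing the arm. Our single event replaces the two probabilistic stages, and a substitution replaces the minimization.

\paragraph{What needs to be corrected?}
Stage 4 ends with the error probability $(\log J)e^{-2Pd^2}$, where $P$ is the number of pulls per arm and $d$ is the distance from the threshold to the nearest mean. This is at most $1/T$ exactly when $d\ge\sqrt{\ln(T\log J)/(2P)}$. The paper prints ``$<$'' instead, and Proposition~\ref{prop:false} shows that the theorem is false with that sign.

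Two costs are also left out of the original total. The error probability of stage 4 is never added, and the search can visit more than $\log J$ arms. Our proof accounts for both within the stated bound.

\section{Problem Formulation}

There are $J\ge2$ arms, one for each signal strength. Pulls are independent, and a pull of arm $j$ gives a Bernoulli reward (a successful handover) with mean $r_j$. The arms are \emph{ordered}: $r_1\le\dots\le r_J$. Given a threshold $R\le r_J$, the optimal or \emph{closest sufficient} arm is
\[
m=\min\{j:r_j\ge R\}.
\]
The regret $\Reg(T)$ is the expected number of the first $T$ rounds in which an arm other than $m$ is pulled. Table~\ref{tab:notation} lists the remaining notation. We assume $\delta>0$, without which the bound is undefined. Note that $\ell\ge1$ and $\delta\le1/2$.

\begin{table}[ht]
\centering
\begin{tabular}{||l|l||}
\hline
Notation & Meaning\\
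\hline\hline
$\ell=\log_2J$ & search depth, written $\log J$ by Li et al.\\
$\Delta=r_m-R$ & margin of the optimal arm\\
$D=\min_{j\ne m}|r_j-r_m|$ & gap from the optimal arm to the others\\
$d=\min_j|r_j-R|$ & gap from the threshold to the arms\\
$\delta=\min(\Delta,D/2)$ & accuracy for which the policy is tuned\\
\hline
\end{tabular}
\caption{Notation}
\label{tab:notation}
\end{table}

\section{Algorithm}

We recall $\epsilon$-Binary-Search-First. Let $P=\lfloor\epsilon T/\ell\rfloor$, which must be at least $1$ for the policy to be defined. Initially all arms are candidates.

\begin{enumerate}
\item \textbf{Explore.} While the interval of candidates $\{a,\dots,b\}$ is nonempty, pull arm $j=\lceil(a+b)/2\rceil$ exactly $P$ times, and let $\hat r_j$ be its average reward. If $\hat r_j\ge R$, set $b=j-1$. Otherwise set $a=j+1$.
\item \textbf{Exploit.} Among the visited arms with $\hat r_j\ge R$, choose one with the smallest $\hat r_j$, and pull it in all remaining rounds.
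\end{enumerate}

If no arm qualifies in step 2, any visited arm may be chosen. Play stops after round $T$, even during exploration.

\section{Regret Analysis}

\subsection{The Regret Bound}

The exploration parameter chosen by \citet{li2020} is
\begin{equation}\label{eq:eps}
\epsilon=\frac{\ell}{T}(L+1),
\qquad\text{where}\qquad
L=\frac1{2\delta^2}\ln\frac{6\delta^2TJ}{\ell}.
\end{equation}

\begin{theorem}\label{thm:main}
For ordered arms and every $P\ge1$, $\epsilon$-Binary-Search-First satisfies
\begin{equation}\label{eq:general}
\Reg(T)\le \ell P+(\ell+2)Te^{-2P\delta^2}+\ell Te^{-2Pd^2}.
\end{equation}
In particular, if $\epsilon$ is given by \eqref{eq:eps} and $d\ge\sqrt{\ln(T\ell)/(2P)}$, then
\begin{equation}\label{eq:main}
\Reg(T)\le\ell\left(\frac{\ln(6\delta^2TJ)}{2\delta^2}-\frac{\ln\ell}{2\delta^2}+\frac1{2\delta^2}+1\right).
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is the bound of Li et al. Appendix~\ref{app:main} gives the proof, using the interval $[R,r_m+\delta)$. Its left endpoint steers the search, and its right endpoint decides the final choice. An error-free search visits at most $\ell+1$ arms, but one of them is $m$ and costs nothing. This explains the term $\ell P$.

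Inequality \eqref{eq:general} also covers arbitrarily small $d$. For $T\ge2$, take $\gamma=\min(\delta,d)$ and $P=\lceil\ln T/(2\gamma^2)\rceil$. Then
\[
\Reg(T)\le\frac{\ell\ln T}{2\gamma^2}+3\ell+2,
\]
which is $\mathcal O(\log J\log T)$ for fixed $\gamma$.

\subsection{The Gap Condition}

No choice of $\epsilon$ rescues the printed direction of the condition on $d$.

\begin{proposition}\label{prop:false}
For every $T$ there are three ordered arms with $1/4\le\delta\le1/2$ such that, for all $1\le P\le T$,
\[
d<\sqrt{\ln(T\ell)/(2P)}\qquad\text{and}\qquad\Reg(T)\ge T/4.
\]
\end{proposition}

On these instances the right side of \eqref{eq:main} is $\mathcal O(\log T)$, so the bound fails for large $T$. The construction, in Appendix~\ref{app:false}, puts one arm just below the threshold.

\section{Related Work}

Binary search with repeated queries is a standard baseline for noisy search \citep{karp2007,gretta2024}. Comparing it with the error-free search through a union bound is also standard; see in particular the section on repetitive querying in \citet{nowak2011}. We borrow that idea. It controls the search path, but the present policy also ranks the visited arms by their estimates, and can choose wrongly after a correct search.

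Separating two estimates by a point between their means is a familiar device, which \citet{li2020} apply to each pair formed by $m$ and a competitor. Drawing rewards in advance is textbook practice \citep{lattimore2020}. Our contribution is to combine these devices in one event, with one separating point for all competitors, and to show that this recovers the exact constants.

Other work treats ordered arms with different policies or objectives. \citet{karp2007} and \citet{gretta2024} improve on the sample complexity of repetition. \citet{cheshire2021} use a backtracking search to bound the probability of misclassifying an arm. \citet{varude2025} give asymptotic regret lower bounds for finding the first arm above a threshold. None of these results is used in our proof.

\section{Conclusion}

With its gap condition corrected, the regret bound for $\epsilon$-Binary-Search-First follows from one union bound along a fixed search path. The same argument gives a bound for every exploration length, with no condition on $d$.

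\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use the inequality of \citet{hoeffding1963}: if $\hat r$ is the average of $P$ independent $[0,1]$-valued variables with mean $r$, then for $x\ge0$ each of the events $\hat r\ge r+x$ and $\hat r\le r-x$ has probability at most $e^{-2Px^2}$.

\begin{proof}
Draw the first $P$ rewards of every arm in advance, so that every $\hat r_j$ is defined. Let $S$ be the deterministic set of arms that the search visits when run on the true means. Each step at least halves the number of candidates, and $m$ stays a candidate until it is visited. Hence $S$ consists of $m$ and at most $\ell$ other arms. Let $E$ be the event that, for all $j\in S$,
\[
\begin{cases}
\hat r_j<R & \text{if } j<m,\\
R\le\hat r_j<r_m+\delta & \text{if } j=m,\\
r_m+\delta\le\hat r_j & \text{if } j>m.
\end{cases}
\]

On $E$, each comparison with $R$ agrees with the error-free search, so exploration follows $S$. Moreover, $\hat r_m$ is the smallest of these estimates that is at least $R$, so exploitation uses $m$. Thus at most $\ell P$ rounds go to other arms.

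We have $r_j\le R-d$ for $j<m$, $r_m\ge R+\delta$, and $r_j\ge r_m+2\delta$ for $j>m$. So $E$ can fail only through one of at most $\ell$ one-sided deviations of size $d$ (first line), or one of at most $\ell+2$ of size $\delta$ (other lines). Hoeffding's inequality and a union bound give \eqref{eq:general}:
\[
\Reg(T)\le\ell P+T\,\mathbb P[E^c]
\le\ell P+(\ell+2)Te^{-2P\delta^2}+\ell Te^{-2Pd^2}.
\]

Under \eqref{eq:eps} we have $L<P\le L+1$, so the first term is at most $\ell(L+1)$. The second is at most $(\ell+2)\ell/(6\delta^2J)\le\ell/(4\delta^2)$, because $\ell+2\le J+1\le3J/2$. By the condition on $d$, the third is at most $1\le\ell/(4\delta^2)$. These add up to $\ell\bigl(L+1+1/(2\delta^2)\bigr)$, which is \eqref{eq:main}.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}
\label{app:false}

\begin{proof}
Let $\eta=1/(4T)$, $R=1/2$, and $(r_1,r_2,r_3)=(0,\,1/2-\eta,\,1)$. Then $m=3$, $\delta=1/4+\eta/2$, and $d=\eta$. Since $2Pd^2\le1/8<\ln(T\log_23)$, the printed condition holds.

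The search begins at arm 2. By symmetry, the average of $P$ fair coins is at least $1/2$ with probability at least $1/2$. Couple each reward of arm 2 with a fair coin so that the two differ with probability $\eta$. Then
\[
\mathbb P[\hat r_2\ge R]\ge\tfrac12-P\eta\ge\tfrac14.
\]
On this event arm 3 is discarded without a visit and is never pulled. Hence $\Reg(T)\ge T/4$.
\end{proof}

\end{document}
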